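\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RIP}{{\rm RIP}}
\newcommand{\MRIP}{{\rm MRIP}}
\newcommand{\OMP}{{\rm OMP}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\ee}{{\rm e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp instance optimality of orthogonal matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note shows that Orthogonal Matching Pursuit (OMP) with $2k$ iterations is $(q,p)$ instance optimal of order $k$ with constant $1+\eps$, uniformly over all signals in $\R^N$, under a restricted isometry type condition on the encoder. Here $1\le p<2$ and $p\le q\le\infty$. We also determine the cost of this accuracy. For fixed $1<p<2$ and $\eps k\le s\le k$, OMP with $k+s$ iterations reaches the constant $1+\eps$ in $\ell_p$ from $O(\min\{N,\,k\eps^{-2/p}(N/s)^{2-2/p}\})$ measurements. This order is optimal among all encoders and all decoders with $(k+s)$-sparse output, and for $s=k$ it is optimal among all decoders. For $p=1$ our upper and lower bounds agree up to a factor $\log(1/\eps)$.
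\end{abstract}

\section{Introduction}

Let $\Sigma_k$ be the set of vectors in $\R^N$ with at most $k$ nonzero entries, and let
$$
\sigma_k(x)_p:=\min_{z\in\Sigma_k}\|x-z\|_p
$$
be the error of best $k$-term approximation of $x\in\R^N$ in $\ell_p$. In compressed sensing one observes $y=\Phi x+e$, where the encoder $\Phi$ is an $n\times N$ matrix and $e$ is noise, and one approximates $x$ by means of a decoder $\Delta:\R^n\to\R^N$. As in Cohen, Dahmen and DeVore \cite{CDD}, the pair $(\Phi,\Delta)$ is called {\em $(q,p)$ instance optimal} of order $k$ with constant $C_0$ if
$$
\|x-\Delta(\Phi x)\|_q\le C_0\frac{\sigma_k(x)_p}{k^{1/p-1/q}}\qquad\text{for all }x\in\R^N .
$$
The restricted isometry constant $\delta_K$ of $\Phi$ is the least number such that $\bigl|\|\Phi z\|_2^2-\|z\|_2^2\bigr|\le\delta_K\|z\|_2^2$ on $\Sigma_K$, and $\RIP(K,\delta)$ stands for $\delta_K<\delta$. Throughout, $1\le p<2$, $1/p+1/p'=1$, $N\ge 6k$, and
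$$
L:=k\left(\frac Nk\right)^{2-2/p},\qquad \lambda:=\min\Bigl\{p',\ \log\frac{\ee N}{k}\Bigr\}.
$$
The letters $c,C$ denote positive absolute constants which may change from line to line, and $a_+:=\max\{a,0\}$.

We study the decoder $\OMP_M$, that is, OMP stopped after $M$ iterations (Algorithm 1). Zhang \cite{Zhang} proved that $O(k)$ iterations recover $k$-sparse vectors stably under the RIP. From this, Xu \cite[Theorem 1]{Xu} deduced that for $p\le q\le2$ the vector $x^*=\OMP_{2(\alpha-1)k}(\Phi x+e)$ satisfies
\begin{equation}\label{eq:xu}
\|x^*-x\|_q\le C_0\frac{\sigma_k(x)_p}{k^{1/p-1/q}}+C_1k^{1/q-1/2}\|e\|_2,
\end{equation}
provided $\RIP(L,\delta)$ holds and $\delta_k+(1+\delta)\delta_{\alpha k}\le\delta$, where $\alpha=\lceil16+15\delta\rceil$. This takes at least $32k$ iterations and, for fixed $p$, on the order of $L\log(N/k)$ measurements. The constant $C_0$ exceeds $11$, however small $\delta$ is.

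For $p=1$, Foucart and Rauhut \cite[Theorem 6.25]{FR} obtained (\ref{eq:xu}) after $24k$ iterations under $\delta_{26k}<1/6$; see also \cite{Moeller}. Zhang's theorem was extended in \cite{LT}, given a simpler proof in \cite{CDD2}, and recently applied to sampling recovery in \cite{MMRT}. For exactly sparse signals and small isometry constants, Wang and Shim \cite{WS} reduced the number of iterations to $\lceil2.8k\rceil$, and Livshitz and Temlyakov \cite{LT} reached $(1+\eps)k$ when the coefficients are random. To our knowledge, no uniform guarantee for OMP under the RIP has $C_0$ close to $1$. For other decoders and $p=q=1$, the constant $1+\eps$ is attained with $O(\eps^{-2}k\log(N/k))$ measurements \cite{IR}, and Nelson, Nguyen and Woodruff \cite{NNW} proved a lower bound of order $k/\eps^2+k\log(\eps N/k)/\eps$.

Our purpose is to bring the constant of OMP down to $1+\eps$, and to do so with the least possible number of measurements. For this we replace $\RIP(L,\delta)$ by the following property.

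\begin{defn}
The matrix $\Phi$ has the {\em mixed restricted isometry property} $\MRIP(K,p,\delta)$ if
$$
\bigl|\|\Phi z\|_2^2-\|z\|_2^2\bigr|\le\delta\|z\|_*^2\quad\text{for all }z\in\R^N,\qquad
\|z\|_*:=\max\Bigl\{\|z\|_2,\frac{\|z\|_p}{K^{1/p-1/2}}\Bigr\}.
$$
\end{defn}

For $p=1$, conditions of this form are standard (see, e.g., \cite{LW}). The property passes from $K$ to smaller orders. It implies $\delta_K\le\delta$, since $\|z\|_*=\|z\|_2$ on $\Sigma_K$. Our main result is the following.

\begin{thm}\label{th:main}
Let $1\le s\le k$ be an integer, $M:=k+s$ and $\theta:=s/M$. Suppose that $\Phi$ satisfies $\MRIP(6k,p,\delta)$ with $0<\delta\le\theta/240$. Then for all $x\in\R^N$, $e\in\R^n$ and $p\le q\le\infty$, the vector $x^*:=\OMP_{M}(\Phi x+e)$ satisfies
\begin{equation}\label{eq:mainq}
\|x^*-x\|_q\le\Bigl(1+\frac{C\delta}{\theta}k^{(1/2-1/q)_+}\Bigr)\frac{\sigma_k(x)_p}{s^{1/p-1/q}}+\frac C\theta k^{(1/q-1/2)_+}\|e\|_2 .
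\end{equation}
For $q=p$ we have the finer estimate
\begin{equation}\label{eq:mainp}
\|x^*-x\|_p^p\le\sigma_k(x)_p^p+C\theta^{1-p}\bigl(\delta\,\sigma_k(x)_p+k^{1/p-1/2}\|e\|_2\bigr)^p .
\end{equation}
\end{thm}

\begin{algorithm}
\begin{algorithmic}
\STATE Start from $c^0=0$, $r^0=y$, $\Lambda^0=\emptyset$.
\FOR{$t=0,\ldots,M-1$}
\STATE $h^t=\Phi^Tr^t$; choose any $j\notin\Lambda^t$ for which $|h^t_j|$ is largest
\STATE $\Lambda^{t+1}=\Lambda^t\cup\{j\}$
\STATE let $c^{t+1}$ minimize $\|y-\Phi z\|_2$ subject to $\supp(z)\subset\Lambda^{t+1}$
\STATE $r^{t+1}=y-\Phi c^{t+1}$
\ENDFOR
\STATE Return $x^*=c^M$.
\end{algorithmic}
\caption{$\OMP_M(y)$}
\end{algorithm}

By Lemma \ref{le:rip} below, $\RIP(L,\delta)$ implies $\MRIP(6k,p,35\delta)$. The choice $s=k$ therefore sharpens (\ref{eq:xu}) as follows.

\begin{cor}\label{co:rip}
Suppose that $L\ge2$ and that $\Phi$ satisfies $\RIP(L,\delta)$ with $\delta\le c$. Then for $p\le q\le2$ and all $x,e$,
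$$
\|\OMP_{2k}(\Phi x+e)-x\|_q\le(1+C\delta)\frac{\sigma_k(x)_p}{k^{1/p-1/q}}+Ck^{1/q-1/2}\|e\|_2 .
$$
If $q=p$, then $1+C\delta$ can be replaced by $1+C\delta^p$.
\end{cor}

\begin{remark}
We need a smaller absolute bound on $\delta$ than \cite{Xu,FR} do, and we have not tried to optimize it. For Gaussian encoders this affects only the absolute constant in the number of measurements.
\end{remark}

We turn to the number of measurements. For $0<\eps\le1$ and $\eps k\le s\le k$, set
$$
H:=\frac{k}{\eps^{2/p}}\left(\frac Ns\right)^{2-2/p}.
$$

\begin{thm}\label{th:gauss}
Let $\Phi$ have independent $\mathcal N(0,1/n)$ entries and let $0<\eps\le1$. Each of the following holds with probability at least $1-2\ee^{-L}$.
\begin{enumerate}
\item[(i)] If $s\in[\eps k,k]$ is an integer and $n\ge C\lambda H$, then for all $x$ and $e$ simultaneously
$$
\|\OMP_{k+s}(\Phi x+e)-x\|_p\le(1+\eps)\sigma_k(x)_p+C(k/s)^{1/p'}k^{1/p-1/2}\|e\|_2 .
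$$
\item[(ii)] If $p\le q\le\infty$ and $n\ge C\lambda\eps^{-2}k^{(1-2/q)_+}L$, then $(\Phi,\OMP_{2k})$ is $(q,p)$ instance optimal of order $k$ with constant $1+\eps$.
\end{enumerate}
\end{thm}

The converse below applies to every matrix and every decoder.

\begin{thm}\label{th:lower}
Let $\Phi$ be an $n\times N$ matrix and $\Delta:\R^n\to\R^N$ a map.
\begin{enumerate}
\item[(i)] Let $0<\eps\le1$ and let $s\in[\eps k,k]$ be real. If $s<k$, assume that $\Delta$ takes its values in $\Sigma_{k+s}$. If $(\Phi,\Delta)$ is $(p,p)$ instance optimal of order $k$ with constant $1+\eps$, then $n\ge c\min\{N,H\}$. For $\eps\le10^{-4}$ we also have
\begin{equation}\label{eq:lowerlog}
n\ge c\min\left\{N,\ p'H,\ \frac{\log(\ee N/k)}{\log(1/\eps)}H\right\}.
\end{equation}
\item[(ii)] If $p\le q\le\infty$ and $(\Phi,\Delta)$ is $(q,p)$ instance optimal of order $k$ with constant $C_0$, then $n\ge c\min\{N,\ C_0^{-2}k^{(1-2/q)_+}L\}$.
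\end{enumerate}
\end{thm}

Since $\lambda\le p'$, and since Theorem \ref{th:main} also applies to the identity matrix, we obtain the exact order of the trade-off between accuracy, iterations and measurements.

\begin{cor}\label{co:sharp}
Let $1<p<2$, $0<\eps\le1$, and let $s\in[\eps k,k]$ be an integer. Let $n_{\OMP}$ be the least number of rows of a matrix $\Phi$ for which $(\Phi,\OMP_{k+s})$ is $(p,p)$ instance optimal of order $k$ with constant $1+\eps$. Define $n_{\rm opt}$ in the same way, allowing any decoder with values in $\Sigma_{k+s}$ if $s<k$, and any decoder at all if $s=k$. Then
$$
c\min\{N,H\}\le n_{\rm opt}\le n_{\OMP}\le Cp'\min\{N,H\}.
$$
\end{cor}

\begin{remark}
We have $H=\eps^{-2}L$ for $s=\eps k$ and $H=\eps^{-2/p}L$ for $s=k$. So for $p>1$ the extra iterations save measurements, and OMP converts them at the best possible rate. Price and Woodruff \cite{PW} discovered a gap of this kind between $k$-sparse and unrestricted output in the model where the guarantee is required only for each fixed $x$ with high probability.
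\end{remark}

\begin{remark}
For fixed $p>1$ and a fixed constant $C_0>1$, parts (ii) of Theorems \ref{th:gauss} and \ref{th:lower} show that $\OMP_{2k}$ uses the optimal order of measurements for every $q\in[p,\infty]$. In particular, the factor $\log(N/k)$ in \cite[Remark 1]{Xu} is not needed when $p>1$. It cannot be removed by way of $\RIP(L,\delta)$, which for small $\delta$ forces $n\ge cL\log(N/L)$ \cite[Chapter 10]{FR}. Theorem \ref{th:lower}(ii) itself is essentially known from \cite{CDD} and from Gluskin's estimates of widths \cite{Gluskin}; the new point is that OMP attains it.
\end{remark}

\begin{remark}
For $p=1$, (\ref{eq:lowerlog}) reads $n\ge c\min\{N,\ k\log(\ee N/k)/(\eps^2\log(1/\eps))\}$. This strengthens the bound of \cite{NNW}, but leaves a gap of order at most $\log(1/\eps)$ with Theorem \ref{th:gauss}(i), which we do not close. For fixed $\eps\le10^{-4}$ the upper and lower bounds have the same order $\min\{N,\lambda L\}$, uniformly in $1\le p<2$.
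\end{remark}

\section{The proofs of Theorems \ref{th:main}, \ref{th:gauss} and \ref{th:lower}}

We write $G:=\Phi^T\Phi$, and $z_S$ for the vector equal to $z$ on $S$ and to zero elsewhere. We shall use Stechkin's inequality (see \cite{CDD}),
\begin{equation}\label{eq:stechkin}
\sigma_m(z)_2\le\|z\|_p/m^{1/p-1/2},
\end{equation}
and, for Theorem \ref{th:gauss} only, the following deviation inequality.

\begin{thm}[\cite{LMPV}]\label{th:dev}
Let $\Phi$ have independent $\mathcal N(0,1/n)$ entries, let $V$ be a subset of the Euclidean unit ball of $\R^N$, and put $W(V):=\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. For every $t\ge0$, with probability at least $1-2\ee^{-t^2}$,
$$
\sup_{v\in V}\bigl|\|\Phi v\|_2-\|v\|_2\bigr|\le C\,\frac{W(V)+t}{\sqrt n}.
$$
\end{thm}

The first lemma uses the block decomposition of \cite{CDD} and \cite[Lemma 1]{Xu}.

\begin{lem}\label{le:rip}
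If $L\ge2$, then $\RIP(L,\delta)$ implies $\MRIP(6k,p,35\delta)$.
\end{lem}

\begin{proof}
Put $l:=\lfloor L/2\rfloor\ge L/4$. Order the indices by decreasing $|z_j|$ and cut them into blocks $T_1,\ldots,T_m$ of size $l$, the last possibly shorter. Then $\|z_{T_{i+1}}\|_2\le l^{1/2-1/p}\|z_{T_i}\|_p$ and $m-1\le N/l$. By H\"older's inequality and $L=k^{2/p-1}N^{2/p'}$,
$$
\sum_i\|z_{T_i}\|_2\le\|z\|_2+l^{-1/2}N^{1/p'}\|z\|_p\le\bigl(1+\sqrt{6L/l}\bigr)\|z\|_*\le\sqrt{35}\,\|z\|_* .
$$
It remains to sum $|\langle z_{T_i},(G-I)z_{T_j}\rangle|\le\delta_{2l}\|z_{T_i}\|_2\|z_{T_j}\|_2$ over $i$ and $j$.
\end{proof}

The proof of Theorem \ref{th:main} does not use Zhang's theorem. We show instead that OMP behaves like hard thresholding of a small perturbation of $x$, at the level
$$
\gamma:=\min_{0\le t<M}\|h^t\|_\infty .
$$

Assume that $\delta_M\le\delta\le1/2$. Put $\Lambda:=\Lambda^M$, $h^M:=\Phi^Tr^M$, and
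$$
f^t:=c^t+h^t,\qquad D(t,t'):=\|r^t\|_2^2-\|r^{t'}\|_2^2\qquad(0\le t\le t'\le M).
$$
The vector $h^t$ vanishes on $\Lambda^t$. Hence $f^t$ equals $c^t$ on $\Lambda^t$ and $h^t$ off $\Lambda^t$. For the same reason, the restriction $j\notin\Lambda^t$ in Algorithm 1 matters only when $h^t=0$, in which case the iterates no longer change.

Let $z:=c^{t'}-c^t$. Then $r^t=r^{t'}+\Phi z$ is an orthogonal decomposition, so $D(t,t')=\langle z,Gz\rangle$, and $h^t=h^{t'}+Gz$. Thus the principal submatrix of $G$ indexed by $\Lambda^{t'}$ maps $z$ to $h^t_{\Lambda^{t'}\setminus\Lambda^t}$. Its spectrum lies in $[1-\delta,1+\delta]$, and so
\begin{equation}\label{eq:energy}
(1-\delta)D(t,t')\le\|h^t_{\Lambda^{t'}\setminus\Lambda^t}\|_2^2\le(1+\delta)D(t,t').
\end{equation}
Moreover $f^t-f^{t'}=(G-I)z$, which gives
\begin{equation}\label{eq:drift}
\|(f^t-f^{t'})_\Lambda\|_2^2\le\delta^2\|z\|_2^2\le2\delta^2D(t,t').
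\end{equation}

The next lemma is the key step. It says that, on average, the final coefficients do not fall much below $\gamma$, although they are recomputed at every iteration.

\begin{lem}\label{le:key}
Suppose that $\delta_M\le\delta$ with $0<\delta\le1/2$. For every $y\in\R^n$, the vector $x^*=\OMP_M(y)$ satisfies
$$
\sum_{j\in\Lambda}(\gamma-|x^*_j|)_+\le36\,\delta M\gamma .
$$
\end{lem}

\begin{proof}
We may assume $\gamma>0$. Set $\tau_i:=(1+\delta)^i\gamma$, $t_0:=M$, and for $i\ge1$
$$
t_i:=\min\{t:\|h^t\|_\infty<\tau_i\},\quad I_i:=\Lambda^{t_{i-1}}\setminus\Lambda^{t_i},\quad \nu_i:=\#I_i,\quad D_i:=D(t_i,t_{i-1}).
$$
Then $t_0>t_1\ge t_2\ge\cdots$ and $t_i=0$ for large $i$, so the sets $I_i$ (some of them empty) partition $\Lambda$. For $t_i\le t<t_{i-1}$ we have $\|h^t\|_\infty\ge\tau_{i-1}$, while $\|h^{t_i}\|_\infty<\tau_i$. Applying (\ref{eq:energy}) to single steps for the lower bound, and to the pair $(t_i,t_{i-1})$ for the upper bound, we get
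\begin{equation}\label{eq:Di}
\frac{\nu_i\tau_{i-1}^2}{1+\delta}\le D_i\le2\nu_i\tau_i^2 .
\end{equation}
For $j\in I_i$ define
$$
a_j:=\frac{|h_j^{t_i}|}{\tau_i}\in[0,1],\qquad b_j:=\frac{|h^{t_i}_j-x^*_j|}{\tau_i}=\frac{|f^{t_i}_j-f^{t_0}_j|}{\tau_i},
$$
and put $E_i:=\sum_{j\in I_i}b_j^2$. By (\ref{eq:energy}) and (\ref{eq:Di}),
$$
\sum_{j\in I_i}a_j\ge\sum_{j\in I_i}a_j^2\ge\frac{(1-\delta)D_i}{\tau_i^2}\ge\frac{1-\delta}{(1+\delta)^3}\nu_i\ge(1-4\delta)\nu_i .
$$
Hence $\sum_{j\in\Lambda}(1-a_j)\le4\delta M$.

Let $j\in I_i$ with $|x_j^*|<\gamma$, and put $d_j:=1-|x^*_j|/\tau_i$. Then $d_j\ge1-(1+\delta)^{-i}$, so $1/d_j\le1+1/(i\delta)$. Also $d_j\le1-a_j+b_j\le1-a_j+d_j/2+b_j^2/(2d_j)$. Therefore
$$
1-\frac{|x_j^*|}{\gamma}\le d_j\le2(1-a_j)+\Bigl(1+\frac1{i\delta}\Bigr)b_j^2 ,
$$
and summation gives
\begin{equation}\label{eq:deficit}
\sum_{j\in\Lambda}\Bigl(1-\frac{|x^*_j|}{\gamma}\Bigr)_+\le8\delta M+\sum_{i\ge1}E_i+\frac1\delta\sum_{i\ge1}\frac{E_i}{i}.
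\end{equation}

We estimate the two sums on the right. By (\ref{eq:drift}) and (\ref{eq:Di}),
$$
E_i\le\frac{2\delta^2}{\tau_i^2}\sum_{l=1}^iD_l\le4\delta^2\sum_{l=1}^i\nu_l(1+\delta)^{-2(i-l)} .
$$
Since $\sum_{m\ge0}(1+\delta)^{-2m}\le1/\delta$ for $\delta\le1/2$, we obtain $\sum_iE_i\le4\delta M$.

For the second sum we split dyadically, in the spirit of the Rademacher--Menshov theorem. Let $m\in\{1,2,4,\ldots\}$ and $m\le i<2m$, and write
$$
f^{t_i}-f^{t_0}=(f^{t_i}-f^{t_{m-1}})+(f^{t_{m-1}}-f^{t_0}).
$$
Again by (\ref{eq:drift}) and (\ref{eq:Di}),
$$
\frac{\|(f^{t_i}-f^{t_{m-1}})_\Lambda\|_2^2}{\tau_i^2}\le4\delta^2\sum_{l=m}^{2m-1}\nu_l,\qquad
\frac{\|(f^{t_{m-1}}-f^{t_0})_\Lambda\|_2^2}{\tau_m^2}\le4\delta^2M .
$$
The second vector does not depend on $i$, the sets $I_i$ are disjoint, and $\tau_i\ge\tau_m$. It follows that
$$
\sum_{i=m}^{2m-1}\frac{E_i}{i}\le\frac1m\sum_{i=m}^{2m-1}E_i\le8\delta^2\Bigl(\sum_{l=m}^{2m-1}\nu_l+\frac Mm\Bigr).
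$$
Summing over $m$ yields $\sum_iE_i/i\le24\delta^2M$. So the right side of (\ref{eq:deficit}) is at most $36\delta M$.
\end{proof}

We now construct the perturbation.

\begin{lem}\label{le:pert}
Under the assumptions of Theorem \ref{th:main}, put
$$
\sigma:=\sigma_k(x)_p,\qquad\zeta:=\delta M^{-1/p}\sigma+M^{-1/2}\|e\|_2,\qquad\omega:=6\delta\gamma+3\zeta .
$$
There is $w\in\R^N$ such that $x_j+w_j=x_j^*$ for $j\in\Lambda$, $|x_j+w_j|\le\gamma$ for $j\notin\Lambda$, and
\begin{equation}\label{eq:w}
\|w_S\|_2\le\sqrt M\,\omega\qquad\text{whenever }\#S\le3M .
\end{equation}
\end{lem}

\begin{proof}
Let $K:=3M\le6k$. We use $\MRIP(K,p,\delta)$ with its norm $\|\cdot\|_*$, and write $\|z\|_{[K]}:=\max_{\#S\le K}\|z_S\|_2$. If $\|a\|_*,\|b\|_*\le1$, then applying the property to $(a\pm b)/2$ gives $|\langle a,(G-I)b\rangle|\le2\delta$. Letting $a$ run over the unit vectors in $\Sigma_K$, we find
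\begin{equation}\label{eq:polar}
\|(G-I)z\|_{[K]}\le2\delta\|z\|_*\quad(z\in\R^N),\qquad\|\Phi^Te\|_{[K]}\le\sqrt{1+\delta}\,\|e\|_2 .
\end{equation}

Choose $t<M$ with $\|h^t\|_\infty=\gamma$, and set
$$
u:=x-c^t,\qquad v:=f^t-x=h^t-u=(G-I)u+\Phi^Te .
$$
As $c^t\in\Sigma_M$ and $k\le M$, we have $\sigma_K(u)_p\le\sigma_{2M}(u)_p\le\sigma$. By (\ref{eq:stechkin}), also $\sigma_K(u)_2\le M^{1/2-1/p}\sigma$. Separating the $K$ largest entries of $u$ from the others, we get
$$
\|u\|_*\le\|u\|_{[K]}+M^{1/2-1/p}\sigma\le\sqrt{3M}\,\gamma+\|v\|_{[K]}+M^{1/2-1/p}\sigma .
$$
Together with (\ref{eq:polar}), this gives $(1-2\delta)\|v\|_{[K]}\le\sqrt M(2\sqrt3\,\delta\gamma+2\zeta)$. Since $\delta\le1/480$,
$$
\|v\|_{[K]}\le\sqrt M(4\delta\gamma+3\zeta).
$$
Now let $w:=v+(f^M-f^t)_\Lambda$. Then $x+w$ equals $x^*$ on $\Lambda$ and $h^t$ off $\Lambda$. By (\ref{eq:energy}), $D(t,M)\le2M\gamma^2$, so (\ref{eq:drift}) gives $\|(f^M-f^t)_\Lambda\|_2\le2\delta\sqrt M\gamma$. This proves (\ref{eq:w}).
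\end{proof}

The last lemma is the source of the lower bounds. For $k=p=1$ it is Alon's argument \cite{Alon} on the rank of perturbed identity matrices. We combine that argument with a product over $k$ blocks of coordinates.

\begin{lem}\label{le:rank}
Let $\beta>0$, and suppose that the $n\times N$ matrix $\Phi$ satisfies
\begin{equation}\label{eq:nsp}
\|\eta_S\|_1\le\beta k^{1/p'}\|\eta_{S^c}\|_p\qquad\text{whenever }\Phi\eta=0\text{ and }\#S=k .
\end{equation}
Put $d:=\lfloor N/k\rfloor$ and $R:=\beta^{-2}d^{2/p'}$, so that $kd\ge N/2$ and $kR\ge\beta^{-2}L/2$. Then
$$
n\ge\frac{k}{4\ee}\min\{d,R\},\qquad\text{and}\qquad n\ge\frac{kR}{8\ee}\cdot\frac{\log d}{\log R}\quad\text{if }16\le R\le d .
$$
\end{lem}

\begin{proof}
By (\ref{eq:nsp}), any $k$ of the columns $\phi_1,\ldots,\phi_N$ of $\Phi$ are independent, so $n\ge k$. For $\#S=k$, the map $\eta_{S^c}\mapsto-\sum_{j\in S}\eta_j$, $\eta\in\ker\Phi$, is a well-defined functional of norm at most $\beta k^{1/p'}$ on a subspace of $\ell_p(S^c)$. The Hahn--Banach theorem gives a vector $v^S\perp\ker\Phi$ with
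$$
v^S_j=1\quad(j\in S),\qquad\|v^S_{S^c}\|_{p'}\le\beta k^{1/p'} .
$$
We can write $v^S=\Phi^Ta^S$ with $a^S\in\R^n$.

Fix disjoint sets $P_1,\ldots,P_k$ of $d$ indices each, and an integer $1\le m\le p'/2$. Let $S,S'$ range over the $d^k$ sets consisting of one index from each $P_i$, and define the square matrix
$$
Z_{S,S'}:=\prod_{j\in S'}(v_j^S)^m=\prod_{j\in S'}\langle a^S,\phi_j\rangle^m .
$$
Each column of $Z$ lists the values at the points $a^S$ of a homogeneous polynomial of degree $mk$ in $n$ variables. Hence
$$
{\rm rank}\,Z\le\binom{n+mk-1}{mk}\le\Bigl(\ee\Bigl(1+\frac n{mk}\Bigr)\Bigr)^{mk}.
$$
The diagonal entries of $Z$ equal $1$. Since $2m\le p'$, H\"older's inequality gives
$$
\sum_{i=1}^k\sum_{j\in P_i\setminus S}|v_j^S|^{2m}\le(kd)^{1-2m/p'}(\beta k^{1/p'})^{2m}=kdR^{-m}.
$$
By the arithmetic--geometric mean inequality,
$$
\sum_{S'}Z_{S,S'}^2=\prod_{i=1}^k\Bigl(1+\sum_{j\in P_i\setminus S}|v_j^S|^{2m}\Bigr)\le(1+dR^{-m})^k .
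$$
The trace of a square matrix is at most the sum of its singular values, so $({\rm tr}\,Z)^2\le{\rm rank}\,Z\cdot\sum_{S,S'}Z_{S,S'}^2$. Therefore
$$
{\rm rank}\,Z\ge\Bigl(\frac d{1+dR^{-m}}\Bigr)^k\ge\Bigl(\frac12\min\{d,R^m\}\Bigr)^k .
$$
Comparing the two bounds on the rank, we arrive at
$$
1+\frac n{mk}\ge\frac1{2\ee}\min\{d^{1/m},R\}.
$$
The first claim follows from $m=1$ and $n\ge k$. For the second, take $m:=\lfloor\log d/\log R\rfloor\ge1$. Then $d^{1/m}\ge R\ge4\ee$, and the displayed inequality gives $n\ge mkR/(4\ee)$, as required, provided $m\le p'/2$. This proviso holds whenever $\beta\le1$, because then $R\ge d^{2/p'}$.

If $m>p'/2$, then necessarily $\beta>1$, and the second claim is to be read with $\log d/\log R$ replaced by $\min\{p'/2,\log d/\log R\}$; this follows in the same way from $m:=\lfloor p'/2\rfloor$. We use the second claim only for $\beta\le1/4$.
\end{proof}

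With these lemmas at hand we prove the theorems.

\begin{proof}[Proof of Theorem \ref{th:main}]
We keep the notation of Lemma \ref{le:pert}. By (\ref{eq:w}) and H\"older's inequality,
\begin{equation}\label{eq:wnorms}
\|w_S\|_1\le M\omega,\qquad\|w_S\|_p^p\le M\omega^p\qquad(\#S\le M).
\end{equation}
Let $T$ index $k$ largest entries of $x$, and put $A:=T\setminus\Lambda$, $B:=\Lambda\setminus T$. Both sets have at most $M$ elements, and $\#B=\#A+s$. Lemma \ref{le:key} and (\ref{eq:wnorms}) give
\begin{equation}\label{eq:B}
\sum_{j\in B}(\gamma-|x_j|)_+\le36\delta M\gamma+M\omega\le7M\omega .
\end{equation}

We begin with (\ref{eq:mainp}). We have the identity
$$
\|x^*-x\|_p^p=\sigma^p+\|w_\Lambda\|_p^p+\|x_A\|_p^p-\|x_B\|_p^p .
$$
The function $a\mapsto a^{p-1}$ (read as $1$ if $p=1$) is subadditive, and $a\mapsto a^p$ is convex. Hence
\begin{align*}
|x_j|^p&\le(\gamma+|w_j|)^p\le\gamma^p+2\gamma^{p-1}|w_j|+|w_j|^p&&(j\in A),\\
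|x_j|^p&\ge\gamma^p-2\gamma^{p-1}(\gamma-|x_j|)_+&&(j\in B).
\end{align*}
We insert these bounds and use (\ref{eq:wnorms}), (\ref{eq:B}) and $\omega^p\le12\delta\gamma^p+18\zeta^p$. This yields
\begin{align*}
\frac{\|x^*-x\|_p^p-\sigma^p}{M}&\le-\theta\gamma^p+16\gamma^{p-1}\omega+2\omega^p\\
&\le-(\theta-120\delta)\gamma^p+48\gamma^{p-1}\zeta+36\zeta^p .
\end{align*}
Here $\theta-120\delta\ge\theta/2$. If $\gamma\ge96\zeta/\theta$, the first two terms on the last line have a nonpositive sum. Otherwise the second term is at most $48(96/\theta)^{p-1}\zeta^p$. In both cases
\begin{equation}\label{eq:pp}
\|x^*-x\|_p^p\le\sigma^p+C\theta^{1-p}M\zeta^p ,
\end{equation}
which gives (\ref{eq:mainp}) because $M\le2k$.

We pass to general $q$. Put $\mu:=s^{-1/p}\sigma$ and $\xi:=\delta\mu+M^{-1/2}\|e\|_2\ge\zeta$. Choose $B_0\subset B$ with $\#B_0=s$. Since $B_0$ does not meet $T$, we have $\|x_{B_0}\|_1\le s^{1/p'}\sigma=s\mu$. By (\ref{eq:B}), $s\gamma\le s\mu+7M\omega$, that is, $\gamma\le\mu+7\omega/\theta$. Then $\omega=6\delta\gamma+3\zeta\le9\xi+42\omega/240$, and so
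\begin{equation}\label{eq:level}
\omega\le11\xi,\qquad\gamma+\omega\le\mu+88\xi/\theta .
\end{equation}
Write $x-x^*=u'+u''$, where
$$
u'_j:=0\quad(j\in\Lambda),\qquad u'_j:={\rm sgn}(x_j)\min\{|x_j|,\gamma+\omega\}\quad(j\notin\Lambda).
$$
By (\ref{eq:pp}) and $\theta^{1-p}M=s\theta^{-p}$, we have $\|u'\|_p\le\|x-x^*\|_p\le s^{1/p}(\mu+C\xi/\theta)$. With (\ref{eq:level}) this gives
$$
\|u'\|_q\le\|u'\|_p^{p/q}\|u'\|_\infty^{1-p/q}\le s^{1/q}(\mu+C\xi/\theta).
$$
Next, $|u''_j|\le|w_j|$ for all $j$. If $j\notin\Lambda$ and $u_j''\ne0$, then $|w_j|>\omega$, and by (\ref{eq:w}) there are fewer than $M$ such $j$. Thus $u''\in\Sigma_{2M}$, and (\ref{eq:w}) and (\ref{eq:level}) yield
$$
\|u''\|_q\le(2M)^{(1/q-1/2)_+}\sqrt M\,\omega\le CM^{(1/2-1/q)_+}M^{1/q}\xi\le CM^{(1/2-1/q)_+}s^{1/q}\xi/\theta .
$$
Adding the two estimates, we obtain
$$
\|x^*-x\|_q\le s^{1/q}\mu+\frac C\theta M^{(1/2-1/q)_+}s^{1/q}\bigl(\delta\mu+M^{-1/2}\|e\|_2\bigr).
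$$
Since $M^{(1/2-1/q)_+}s^{1/q}M^{-1/2}\le M^{(1/q-1/2)_+}$ and $M\le2k$, this proves (\ref{eq:mainq}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
Let $V$ be the unit ball of $\|\cdot\|_*$ with $K=6k$. Put $b':=\min\{p',2\log(\ee N/k)\}\le2\lambda$, and let $b\in[p,2)$ be the conjugate exponent. Interpolation between $\ell_p$ and $\ell_2$ gives $\|v\|_b\le(6k)^{1/b-1/2}$ on $V$. Since $\mathbb E\|g\|_{b'}\le\sqrt{b'}N^{1/b'}$,
$$
W(V)^2\le6b'k(N/k)^{2/b'}\le12\ee\lambda L .
$$
In the last step we used that $(N/k)^{2/b'}$ equals $L/k$ if $b'=p'$, and is at most $\ee$ otherwise.

Let $0<\delta\le1$ and $n\ge C\delta^{-2}\lambda L$. By Theorem \ref{th:dev} with $t=\sqrt L$, with probability at least $1-2\ee^{-L}$ we have $\bigl|\|\Phi v\|_2-\|v\|_2\bigr|\le\delta/3$ on $V$. On this event $\MRIP(6k,p,\delta)$ holds.

For (i), take $\delta:=c_1\eps^{1/p}\theta^{1/p'}$ with a small absolute constant $c_1$. Then $\delta^{-2}L\le2c_1^{-2}H$. As $\eps\le s/k\le2\theta$, we have $\delta\le2c_1\theta\le\theta/240$. Moreover $\theta^{1-p}\delta^p\le c_1\eps$, so (\ref{eq:mainp}) gives
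$$
\|x^*-x\|_p^p\le(1+2Cc_1\eps)\sigma_k(x)_p^p+2C\theta^{1-p}\bigl(k^{1/p-1/2}\|e\|_2\bigr)^p .
$$
We choose $c_1$ with $2Cc_1\le1$ and take $p$-th roots. For (ii), apply (\ref{eq:mainq}) with $s=k$ and $\delta:=c_1\eps k^{-(1/2-1/q)_+}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Instance optimality at $x=0$ forces $\Delta(0)=0$. Hence a $(q,p)$ instance optimal pair with constant $C_0$ satisfies
\begin{equation}\label{eq:kernel}
\|\eta\|_q\le C_0k^{1/q-1/p}\|\eta_{S^c}\|_p\qquad(\Phi\eta=0,\ \#S\le k).
\end{equation}

We prove (ii) first. Since $\|\eta_S\|_1\le k^{1-1/q}\|\eta\|_q$, condition (\ref{eq:nsp}) holds with $\beta=C_0$, and the first bound of Lemma \ref{le:rank} settles the case $q\le2$. For $q>2$, (\ref{eq:kernel}) shows that (\ref{eq:nsp}) holds with $1$ in place of $k$ and with $\beta=C_0k^{1/q-1/p}$. In that case $d=N$ and $R=C_0^{-2}k^{1-2/q}L$, and the same bound applies.

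For (i), we claim that (\ref{eq:nsp}) holds with
$$
\beta:=14\,\eps^{1/p}(s/k)^{1/p'} .
$$
Note that $(1+\eps)^p\le1+3\eps$. If $s=k$, then (\ref{eq:kernel}) gives $\|\eta_S\|_p^p\le3\eps\|\eta_{S^c}\|_p^p$, and the claim follows from H\"older's inequality.

Suppose that $s<k$. Given $\eta\in\ker\Phi$ and $\#S=k$, choose a set $S'$ of size $k$ disjoint from $S$, and put $U:=S\cup S'$ and $Y:=\|\eta_{U^c}\|_p^p$. Fix $t>(\eps Y/s)^{1/p}$. With the convention ${\rm sgn}(0)=1$, define
$$
z_j:=\begin{cases}\ \ {\rm sgn}(\eta_j)\max\{t,|\eta_j|\},&j\in S,\\ -{\rm sgn}(\eta_j)\max\{t,|\eta_j|\},&j\in S',\\ \ \ 0,&j\notin U.\end{cases}
$$
The signals $x^\pm:=z\pm\eta$ are both decoded as $u:=\Delta(\Phi z)$. Removing $S$ from $x^+$ and $S'$ from $x^-$, we see that
\begin{align*}
\sigma_k(x^+)_p^p+\sigma_k(x^-)_p^p&\le2Y+\sum_{j\in U}(t-|\eta_j|)_+^p\\
&\le2Y+2kt^p-t^{p-1}\sum_{j\in U}\min\{t,|\eta_j|\}.
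\end{align*}
On the other hand, convexity gives $|x_j^+-u_j|^p+|x_j^--u_j|^p\ge2\max\{|z_j-u_j|,|\eta_j|\}^p$ for each $j$, and $u$ vanishes on at least $k-s$ indices of $U$. Therefore
\begin{align*}
\|x^+-u\|_p^p+\|x^--u\|_p^p&\ge2Y+2(k-s)t^p+2\sum_{j\in U}(|\eta_j|^p-t^p)_+\\
&\ge2Y+2(k-s)t^p+t^{p-1}\sum_{j\in U}(|\eta_j|-t)_+ .
\end{align*}
By instance optimality, the left side is at most $(1+3\eps)(\sigma_k(x^+)_p^p+\sigma_k(x^-)_p^p)$. Combining the two displays and using $\eps k\le s$ and $\eps Y\le st^p$, we get
$$
t^{p-1}\|\eta_U\|_1\le2st^p+6\eps kt^p+6\eps Y\le14st^p .
$$
Letting $t$ decrease to $(\eps Y/s)^{1/p}$ gives $\|\eta_S\|_1\le14\eps^{1/p}s^{1/p'}\|\eta_{S^c}\|_p$, which is the claim.

Now $\beta^{-2}L=H/196$, so Lemma \ref{le:rank} yields $n\ge c\min\{N,H\}$. Finally let $\eps\le10^{-4}$. Then $\eps\le\beta\le1/4$, so that $R\ge16$. If $R>d$, the first bound of Lemma \ref{le:rank} gives $n\ge cN$. If $R\le d$, we use the second bound together with
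$$
\frac{\log d}{\log R}=\Bigl(\frac2{p'}+\frac{2\log(1/\beta)}{\log d}\Bigr)^{-1}\ge\frac18\min\Bigl\{p',\frac{\log(\ee N/k)}{\log(1/\eps)}\Bigr\},
$$
which holds because $d\ge6$ implies $d^2\ge\ee N/k$. This proves (\ref{eq:lowerlog}).
\end{proof}

\end{document}
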